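# Reduction of Basis Descent from Convex to Linear Costs, with Applications to Ordering Rules and Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng's basis descent method minimizes a convex cost $h(Ep)+\langle c,p\rangle$ over a polyhedral set by line searches along a fixed finite set of vectors. His convergence theorem requires a strictly convex $h$ and an almost cyclic order. We keep his standing smoothness and boundedness assumptions and analyze the method without these two requirements. The gradients still converge, say to $g$. After finitely many iterations the run is exactly a run of the method for the linear cost $\langle g,p\rangle$, with ties broken arbitrarily, and it approaches the optimal value if and only if this linear run does.

It follows that, on every polyhedral set, convergence to the optimal value needs no strict convexity if almost cyclic steps are under-relaxed, or if exact searches are made in a sorted order, a suitable periodic order or (almost surely) a randomly reshuffled order. Some such precaution is necessary: on a polytope, exact searches succeed for all smooth convex costs and all almost cyclic orders if and only if the search directions are linearly independent. For pairwise descent on a simplex, the row-cyclic order always succeeds, while another cyclic order can fail.

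If $\nabla h$ is locally Lipschitz, the under-relaxed and sorted methods have cost error $o(1/r)$ after $r$ iterations. In Tseng's original setting, the iterates converge linearly if $h$ is also strongly convex with Lipschitz gradient near the optimum. This extends a theorem of Luo and Tseng from boxes to all polyhedral sets.

KEY WORDS: Basis descent, coordinate descent, exact line search, order of relaxation, linear convergence.

## 1. Introduction

Many structured convex programs, including the duals of quadratic and entropy programs, ask for the minimum of $h(Ep)+\langle c,p\rangle$ over a polyhedral set $P$. Tseng [Tse89] proposed to solve them by exact line searches along a finite set of vectors, called a basis, that generates every cone of feasible directions of $P$. Coordinate descent on a box and pairwise descent on a simplex are instances. His main theorem [Tse89, Proposition 1] says that, under the standing assumptions recalled in Sec. 2, $Ep^r$ converges to its optimal value if $h$ is strictly convex and the basis is used almost cyclically. He identifies these two requirements as the drawbacks of the method, and he avoids them by passing to another algorithm.

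Much more is known when $P$ is a box. Cyclic coordinate minimization needs no strict convexity if the level sets are compact [Zad70], [GrS00], and its cost error is then $O(1/r)$ if the gradient is Lipschitz [HWRL17]. Dual coordinate methods can use any order in which each coordinate recurs [Kiw97]. The iterates converge linearly if $h$ has a positive definite Hessian at the optimum [LuT92], although for a general smooth convex cost they need not converge [BoP22].

For coupled constraints, the deterministic results known to us change the method. They add a proximal term [LPRS07], select directions greedily [TsY09], pair each coordinate with one that is far from its bounds [Cri19], [ACD27], or search along lines through the vertices [MaW23]. In [Cri19], exact searches are analyzed for strictly convex costs.

We return to Tseng's method on a general polyhedral set. Under his standing assumptions we prove the following.

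1. For any order, and without strict convexity, each run eventually coincides with a run for a linear cost. The two reach their optimal values together or not at all (Proposition 1). This is our main result.
2. This reduction gives Tseng's theorem under a weaker condition on the order. It also gives several rules under which strict convexity can be dropped (Propositions 2 and 3).
3. Two of these rules have cost error $o(1/r)$ when $\nabla h$ is locally Lipschitz (Proposition 4). The unmodified almost cyclic method converges linearly when $h$ is strictly convex and, near the optimum, strongly convex with Lipschitz gradient (Proposition 5).
4. On a polytope, exact almost cyclic searches reach the optimal value for all smooth convex costs only when the method is coordinate descent on a box, up to an affine change of variables (Proposition 6).

Sec. 2 states the assumptions, and Sec. 3 gives two properties of bases. Sec. 4 proves the reduction. Secs. 5 and 6 apply it to ordering rules and to rates, and Sec. 7 contains the counterexamples. Technical lemmas are placed in the appendices.

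Norms are Euclidean. For a convex function $h$, $C_h$ denotes the interior of its effective domain $\mathrm{dom}(h)$. We often use Hoffman's bound [Hof52]: the distance from a point to a nonempty set $\{x\mid Bx\ge d\}$ is at most a constant, depending only on $B$, times the largest constraint violation at that point.

## 2. Problem Description

Given an $m\times n$ matrix $E$, a vector $c\in\Re^n$, a convex function $h:\Re^m\to(-\infty,\infty]$ and a polyhedral set $P\subseteq\Re^n$ with more than one point, our problem is

$$\text{Minimize } q(p)=h(Ep)+\langle c,p\rangle\quad\text{subject to } p\in P. \tag{2.1}$$

Its optimal value is $q^*$ and its solution set is $P^*$. We put $C_q=\{p\mid Ep\in C_h\}$; when nonempty, this is the interior of $\mathrm{dom}(q)$. The following is assumed throughout.

**Assumption A.**

(a) $h$ is closed and essentially smooth. That is, $h$ is differentiable on $C_h\neq\emptyset$, and $\|\nabla h\|\to\infty$ along any sequence in $C_h$ that tends to a boundary point.

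(b) Either $\mathrm{dom}(h)$ is open or $m=1$.

(c) $P\cap C_q\ne\emptyset$, $q^*>-\infty$, and each set $\{Ep\mid p\in P,\ q(p)\le\zeta\}$, $\zeta\in\Re$, is bounded.

In place of (b), Tseng imposes a steepness condition at the boundary of $C_h$, from which he derives essential smoothness. Lemma 1 in Appendix A shows that his condition implies (b), so all his problems are covered. [It also shows that his condition excludes $h(t)=\sum_j t_j\log t_j$ when $m\ge2$, contrary to a remark in [Tse89, Sec. 2].] By Lemma 2, $P^*$ is nonempty.

The next assumption is made only where stated.

**Assumption B.** $h$ is strictly convex on $C_h$.

Under Assumption B, $Ep$ takes a single value $t^*$ on $P^*$ [Tse89, Sec. 4].

## 3. Bases and Feasible Steps

For $p\in P$, let $K(p)$ be the cone of vectors $u$ such that $p+\theta u\in P$ for some $\theta>0$. Following Tseng, a finite set $U$ is a *basis* if each $K(p)$ is generated by a subset of $\pm U$. We fix a basis with $b$ elements. We assume that they are unit vectors, pairwise nonparallel, and parallel to the affine hull of $P$. This loses nothing, since a line search depends only on the line, and a line transverse to the affine hull permits no move.

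Write $P=\{p\mid \pi_i(p)\ge0\text{ for all }i\}$, where $\pi_i(p)=\langle a^i,p\rangle-\beta_i$ and $\|a^i\|=1$. For $p\in P$ and $u\in\pm U$, the longest feasible step from $p$ along $u$ is

$$\lambda(p,u)=\min\{\pi_i(p)/|\langle a^i,u\rangle| \;:\; \langle a^i,u\rangle<0\}\in[0,\infty].$$

As a function of $p$, it is either identically infinite or nonnegative, concave and Lipschitz. This gives the first property.

**Fact 1.** There is a constant $\Gamma$ such that, for all $p,p'\in P$, $u\in\pm U$ and $\omega\in[0,1)$,

$$\lambda(p',u)\ge\lambda(p,u)-\Gamma\|p'-p\|,\qquad \lambda(p+\omega(p'-p),u)\ge(1-\omega)\lambda(p,u).$$

The second property is a substitute, valid for any basis, for Rockafellar's conformal decomposition into elementary vectors [Roc69]. Its proof uses nearly active constraints, as is customary in pattern search [LeT00].

**Fact 2.** For every $R>0$ there is a $\kappa>0$ with the following property. If $p,y\in P$ and $\|y-p\|\le R$, then there are scalar multiples $v^1,\dots,v^{4b}$ of basis vectors such that

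$$y-p=\frac{\kappa}{4b}\sum_j v^j,\qquad p+v^j\in P,\qquad \|v^j\|\le\|y-p\|. \tag{3.1}$$

In particular, for any $g\in\Re^n$, some $j$ satisfies $\langle g,v^j\rangle\le\langle g,y-p\rangle/\kappa$.

**Proof.** For an index set $I$, let $P_I=\{x\in P\mid\pi_i(x)=0,\ i\in I\}$. If $P_I$ is empty, the linear program of minimizing $\max_{i\in I}\pi_i$ over $P$ has a positive value. Choose $\rho_0\in(0,R]$ below all these values. Put

$$y'=p+(\rho_0/R)(y-p),\qquad \rho=\|y'-p\|\le\rho_0,\qquad I=\{i\mid\pi_i(p)\le\rho\}.$$

Then $P_I\neq\emptyset$, and Hoffman's bound gives a point $\bar p\in P_I$ within a constant times $\rho$ of $p$.

Both $y'-\bar p$ and $p-\bar p$ lie in $K(\bar p)$. By Carathéodory's theorem, each is a nonnegative combination of linearly independent vectors of $G=\pm U\cap K(\bar p)$. Since $U$ is finite, there is a constant $H\ge1$, independent of $p$ and $y$, such that

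$$y'-\bar p=\sum_{u\in G}\alpha_u u,\qquad p-\bar p=\sum_{u\in G}\alpha'_u u,\qquad 0\le\alpha_u,\alpha'_u\le H\rho.$$

Let the $v^j$ be the vectors $\alpha_u u/H$ and $-\alpha'_u u/H$, padded with zeros. They sum to $(y'-p)/H$, so we take $\kappa=4bHR/\rho_0$.

Their norms are at most $\rho$, so $\pi_i(p+v^j)\ge0$ for $i\notin I$. For $i\in I$ we have $\langle a^i,u\rangle\ge0$ on $G$ and $\pi_i(p)=\sum_u\alpha'_u\langle a^i,u\rangle$, so again $\pi_i(p+v^j)\ge0$. **Q.E.D.**

## 4. Reduction to Linear Costs

We state the method with relaxation factors, bounded below by some $\underline\omega>0$.

**Basis Descent Method**

*Iter. 0.* Start from any $p^0\in P\cap C_q$.

*Iter. r.* Select $w^r\in U$ and $\omega_r\in[\underline\omega,1]$. Let $\hat p^r$ be any minimizer of $q$ on $P\cap(p^r+\Re w^r)$, and put $p^{r+1}=p^r+\omega_r(\hat p^r-p^r)$.

We call the resulting sequence a *run*, and call it *successful* if $q(p^r)\to q^*$. Tseng's method has $\omega_r=1$ and obeys two further rules, which we impose only where stated.

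**Tie Rule.** If $\langle\nabla q(p^r),w^r\rangle=0$, then $\hat p^r=p^r$.

**Almost Cyclic Rule.** For some $\Delta$, any $\Delta$ consecutive iterations use every vector of $U$.

The minimizer $\hat p^r$ exists. Indeed, on the feasible part of the line, $q$ is affine and bounded below if $Ew^r=0$, and it has compact level sets otherwise. Also $\hat p^r\in C_q$, because the slope of $h$ from a boundary point toward an interior point is $-\infty$ [Roc70, Lemma 26.2].

Let $S^r$ be the segment from $p^r$ to $\hat p^r$, and let $\sigma_r$ be its length. The cost is nonincreasing along $S^r$, and convexity gives

$$q(p^r)-q(\hat p^r)\le\big(q(p^r)-q(p^{r+1})\big)/\underline\omega. \tag{4.1}$$

For $g\in\Re^n$, the vectors in $N(g)=\{u\in U\mid\langle g,u\rangle=0\}$, and the iterations that use them, are called *neutral*. A vector $u\in\pm U$ is *descending* if $\langle g,u\rangle<0$.

**Proposition 1.** Under Assumption A, for every run there is a vector $g$ with the following properties.

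(a) $\max_{p\in S^r}\|\nabla q(p)-g\|\to0$. For large $r$, the segments $ES^r$ lie in a fixed compact convex subset of $C_h$. Under Assumption B they converge to a single point.

(b) For all large $r$, the point $\hat p^r$ minimizes $\langle g,\cdot\rangle$ on $P\cap(p^r+\Re w^r)$. Thus a tail of the run is a run for this linear cost. Moreover,

$$\sum_{r:\,w^r\notin N(g)}\sigma_r<\infty. \tag{4.2}$$

(c) The run is successful if and only if $\langle g,p^r\rangle\to\inf_{p\in P}\langle g,p\rangle$. In that case $\mathrm{dist}(p^r,P^*)\to0$ and, under Assumption B, $Ep^r\to t^*$.

The proof traps the run in a set of small Bregman distance from a limit point, an idea familiar from free-steering methods [BaB97], [Kiw97]. Here the trap must also withstand infinitely many non-neutral steps that are cut short by the constraints. For this we show that the sum of the cost and the Bregman distance cannot increase.

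**Proof.** Put $t^r=Ep^r$, $q^\infty=\lim q(p^r)$ and $T=\{Ep\mid p\in P,\ q(p)\le q(p^0)\}$. By Lemma 2, $T$ is compact and convex, and $\{t^r\}$ has a limit point $\bar t\in C_h$. Define

$$D(t)=h(t)-h(\bar t)-\langle\nabla h(\bar t),t-\bar t\rangle\ge0,\qquad g=E^T\nabla h(\bar t)+c.$$

For a constant $\zeta_0$ we then have

$$q(p)=D(Ep)+\langle g,p\rangle+\zeta_0. \tag{4.3}$$

Let $\gamma$ be the least value of $|\langle g,u\rangle|$ over $U\setminus N(g)$, with $\gamma=1$ if that set is empty.

The compact convex sets $T_\delta=\{t\in T\mid D(t)\le\delta\}$ decrease to $T_0$ as $\delta\downarrow0$. If $D(t)=0$, then $\nabla h(\bar t)$ is a subgradient of $h$ at $t$. Hence $t\in C_h$ and $\nabla h(t)=\nabla h(\bar t)$ [Roc70, Theorem 26.1]. Since $\nabla h$ is continuous on the open set $C_h$, it follows that

$$T_\delta\subset C_h\text{ for small }\delta,\qquad \max_{t\in T_\delta}\|\nabla h(t)-\nabla h(\bar t)\|\to0\text{ as }\delta\downarrow0. \tag{4.4}$$

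Take any $\delta>0$ so small that $T_{3\delta}\subset C_h$ and $\|\nabla q(p)-g\|\le\gamma/2$ whenever $Ep\in T_{3\delta}$. Since $\bar t$ is a limit point, there is an $s$ with $D(t^s)\le\delta$ and $q(p^s)-q^\infty\le\underline\omega\delta$. We claim that

$$D(Ep)+q(p)\le D(t^s)+q(p^s)\qquad\text{for all } p\in S^r,\ r\ge s. \tag{4.5}$$

By (4.1), every such $p$ has $q(p^s)-q(p)\le\delta$. So $D(Ep)\le2\delta$ at each point where the inequality in (4.5) holds.

Suppose inductively that it holds at $p^r$, and that $\hat p^r\ne p^r$. If $w^r$ is neutral, then $D(Ep)-q(p)$ is constant on $S^r$ by (4.3). Both terms on the left of (4.5) are therefore nonincreasing along $S^r$.

If $w^r$ is not neutral, let $u=(\hat p^r-p^r)/\sigma_r$. From $\langle\nabla q(p^r),u\rangle\le0$ we get $\langle g,u\rangle\le\gamma/2$, and hence $\langle g,u\rangle\le-\gamma$. Consider the largest initial part of $S^r$ on which $D(Ep)\le3\delta$. There the derivative of $D(Ep)+q(p)$ along $u$ is

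$$\langle g,u\rangle+2\langle\nabla q(p)-g,u\rangle\le0.$$

So (4.5) holds on this part, and $D(Ep)\le2\delta$ on it. By continuity it is all of $S^r$. Since $p^{r+1}\in S^r$, the claim follows.

Thus $ES^r\subset T_{2\delta}$ for all large $r$, for every small $\delta$. With (4.4) this proves (a), since $T_0=\{\bar t\}$ under Assumption B.

For (b), the minimization assertion is trivial at neutral iterations. Let $r\ge s$ and $w^r=\pm u$ with $u$ descending. Then $\langle\nabla q,u\rangle\le-\gamma/2$ on all of $S^r$, including at the minimizer $\hat p^r$. Therefore

$$\lambda(\hat p^r,u)=0,\qquad \sigma_r=\lambda(p^r,u). \tag{4.6}$$

So $\hat p^r$ minimizes $\langle g,\cdot\rangle$ on the feasible part of the line. Also $q(p^r)-q(\hat p^r)\ge\gamma\sigma_r/2$, which with (4.1) gives (4.2).

For (c), we have $D(t^r)\to0$, so $\langle g,p^r\rangle\to q^\infty-\zeta_0$. If this limit equals $\inf_P\langle g,\cdot\rangle$, then (4.3) gives $q\ge q^\infty$ on $P$, and the run is successful.

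Conversely, suppose $q^\infty=q^*$. By Lemma 2(b), $\bar t=Ep^*$ for some $p^*\in P^*$. Then $g=\nabla q(p^*)$, so $p^*$ minimizes $\langle g,\cdot\rangle$ on $P$, and the minimum is $q^*-\zeta_0$ by (4.3). This is the limit of $\langle g,p^r\rangle$. Under Assumption B we also get $\bar t=t^*$. Finally, Lemma 2(b), applied to convergent subsequences of $\{t^r\}$, gives $\mathrm{dist}(p^r,P^*)\to0$. **Q.E.D.**

Call $\{(w^r,\omega_r)\}$ the *schedule* of a run.

**Corollary 1.** Let $P$ be bounded, and consider a class of schedules that is closed under deletion of initial terms. All runs with these schedules succeed for all costs satisfying Assumption A if and only if they all succeed for all linear costs. Here ties may be broken arbitrarily.

**Proof.** Sufficiency follows from Proposition 1(b) and (c). For necessity, a linear cost on a bounded $P$ satisfies Assumption A with $h=0$. **Q.E.D.**

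Assumption A(b) is used only to obtain one limit point of $\{Ep^r\}$ in $C_h$. Without it, Propositions 1–5 remain true for every run in which $\|\nabla h(Ep^r)\|$ does not tend to infinity. We make no claim about the remaining runs.

## 5. Applications to Ordering Rules

For a linear cost, every feasible move along a neutral vector is a tie. Such moves can carry the iterate to a face that blocks a descending vector just before that vector is used. The rules in this section prevent this from happening indefinitely.

### 5.1. General Polyhedral Sets

For $N\subseteq U$, an *$(N,\Delta)$-window* is a block of consecutive iterations that uses every vector of $U\setminus N$, and that contains at most $\Delta$ iterations using vectors of $N$. Its length is not restricted.

**Proposition 2.** Let Assumption A hold, and let $g$ be the limiting gradient of a run. Suppose that, for some $\Delta$, there are $(N(g),\Delta)$-windows that begin arbitrarily late. Then the run is successful in each of the following cases:

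(i) $\Delta=0$;

(ii) $\bar\omega=\sup_r\omega_r<1$;

(iii) Assumption B and the Tie Rule hold.

If $U$ is linearly independent, every run that uses each basis vector infinitely often is successful.

**Proof.** Suppose the run fails. By Proposition 1, $\langle g,p^r\rangle$ eventually decreases to a limit $z>\inf_P\langle g,\cdot\rangle$. Choose $z'<z$ such that $\{p\in P\mid\langle g,p\rangle\le z'\}$ is nonempty. By Hoffman's bound, the iterates stay within a bounded distance of this set. Fact 2 then gives, for each large $s$, a descending $u$ with

$$\lambda(p^s,u)\ge\varepsilon:=(z-z')/(\kappa\|g\|).$$

Let $s$ begin a late window, and let $r\ge s$ be the first iteration with $w^r=\pm u$. By (4.2) and (4.6), $\lambda(p^r,u)\to0$ as $s\to\infty$. We show that this is impossible.

By (4.2) and Fact 1, the non-neutral iterations between $s$ and $r$ reduce $\lambda(\cdot,u)$ by a total of $o(1)$. There are at most $\Delta$ neutral iterations, and we treat them by case.

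- In case (i) there are none.
- In case (ii), each retains at least the fraction $1-\bar\omega$ of $\lambda(\cdot,u)$, by Fact 1.
- In case (iii), each has length $o(1)$. If its direction $w$ has $Ew\ne0$, this follows from Proposition 1(a). If $Ew=0$, then $\langle\nabla q,w\rangle=\langle g,w\rangle=0$, and the Tie Rule forbids a move.

In every case $\lambda(p^r,u)$ stays bounded away from zero, a contradiction.

Now let $U$ be linearly independent. At a relative interior point of a facet, $K(p)$ is a half-space of the span of $U$, and its boundary is spanned by basis vectors. So each facet is parallel to all but one basis vector, and $P$ is a box in the coordinates given by $U$. Moves along other basis vectors then leave $\lambda(\cdot,u)$ unchanged, and any large $s$ gives the same contradiction. **Q.E.D.**

Case (iii) contains Tseng's theorem. It shows that the almost cyclic condition is needed only on infinitely many blocks of $\Delta$ iterations, with an arbitrary order between them.

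Cases (i) and (ii) remove strict convexity. To apply them without knowing $g$, define a *sweep* to be $b$ consecutive iterations that use each basis vector once.

**Sorted Rule.** The run consists of sweeps. A sweep that begins at $p^s$ takes the vectors $u\in U$ in order of nonincreasing $|\langle\nabla q(p^s),u\rangle|$.

**Corollary 2.** Under Assumption A alone, a run is successful under any one of the following:

(a) the Almost Cyclic Rule with $\sup_r\omega_r<1$;

(b) the Sorted Rule;

(c) the periodic order whose period lists, one after another, the finitely many sets $U\setminus N(g)$, $g\in\Re^n$;

(d) sweeps in which every ordering of $U$ occurs infinitely often, as happens almost surely under independent uniform reshuffling.

Exact searches ($\omega_r=1$) are allowed in (b)–(d).

**Proof.** Part (a) is case (ii). In (b), the gradients converge, so every late sweep takes the non-neutral vectors first. Hence (b), like (c) and (d), provides $(N(g),0)$-windows. **Q.E.D.**

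The order in (c) depends only on $U$, but its period can be exponentially long.

### 5.2. Pairwise Descent on a Simplex

Let $P=\{p\ge0\mid\sum_ip_i=1\}$, and let $e^i$ be the coordinate vectors. The vectors $(e^i-e^j)/\sqrt2$, $i<j$, form a basis. Step $(i,j)$ exchanges mass between coordinates $i$ and $j$. The *row-cyclic* order repeats the sweep

$$(1,2),\dots,(1,n);\quad(2,3),\dots,(2,n);\quad\dots;\quad(n-1,n),$$

whose $i$-th group we call row $i$.

**Proposition 3.** Under Assumption A alone, every row-cyclic run on the simplex with $\omega_r=1$ is successful.

**Proof.** Let $g$ be the limiting gradient, and let $g_k$ be a smallest component. Let $J$ be the set of indices at which $g$ takes some fixed larger value. By Proposition 1(b), a late step between $J$ and its complement moves mass $o(1)$. A late step between $j\in J$ and $k$ leaves $p_j=0$.

In a late sweep, for $i\le k$, let $M_i$ be the mass on $J\cap\{i,\dots,k-1\}$ at the start of row $i$. For $i<k$, the steps $(i,i+1),\dots,(i,k)$ change this mass by $o(1)$, and they leave $p_i=0$ if $i\in J$. The rest of the row does not involve $i+1,\dots,k-1$. Hence $M_{i+1}=M_i+o(1)$. Since $M_k=0$, we get $M_1=o(1)$.

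Row $k$ empties $J\cap\{k+1,\dots,n\}$. Later rows involve only indices above $k$, so they return mass $o(1)$ to this set. Thus the mass on all of $J$ at the start of a sweep tends to zero. This holds for each $J$, so $\langle g,p^r\rangle\to g_k$, and Proposition 1(c) applies. **Q.E.D.**

Sec. 7 shows that this fails for another cyclic order.

## 6. Rates of Convergence

In this section the iteration indices are large, and the constants in $O(\cdot)$ do not depend on them.

### 6.1. Costs That Need Not Be Strictly Convex

As in the analysis of block minimization in [HWRL17], we use the decrease in cost to control the change in the gradient, rather than the length of a step.

**Proposition 4.** Let Assumption A hold, and let $\nabla h$ be locally Lipschitz on $C_h$. Suppose a run follows either the Sorted Rule, or the Almost Cyclic Rule with $\bar\omega=\sup_r\omega_r<1$. Then $q(p^r)-q^*=o(1/r)$.

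If in addition there is a $\mu>0$ with $q(p)-q^*\ge\mu\,\mathrm{dist}(p,P^*)^2$ for all $p\in P$ within some fixed distance of $P^*$, then $q(p^r)-q^*\to0$ geometrically.

**Proof.** Let $T'$ be the compact convex set in Proposition 1(a). The gradient $\nabla h$ is Lipschitz on some $\rho$-neighborhood of $T'$. Take a Lipschitz constant $L$ so large that $v=(\nabla h(t')-\nabla h(t))/L$ has norm below $\rho$ for all $t,t'\in T'$. Then

$$h(t)+\langle\nabla h(t),t'-v-t\rangle\le h(t'-v)\le h(t')-\langle\nabla h(t'),v\rangle+L\|v\|^2/2.$$

This rearranges to

$$h(t')\ge h(t)+\langle\nabla h(t),t'-t\rangle+\|\nabla h(t')-\nabla h(t)\|^2/(2L).$$

For $p\in S^r$ we have $\langle\nabla q(p),p^r-p\rangle\ge0$. Hence $\|\nabla q(p)-\nabla q(p^r)\|^2=O(q(p^r)-q(p))$.

Consider a block $s\le r<s+\Delta$ that uses all of $U$; under the Sorted Rule, take a sweep. Put

$$\varepsilon_s=q(p^s)-q^*,\qquad d_s=\mathrm{dist}(p^s,P^*),\qquad \eta=\varepsilon_s-\varepsilon_{s+\Delta}.$$

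We may assume that all $\varepsilon_s$ are positive. By Corollary 2 and Proposition 1(c), $\varepsilon_s\to0$ and $d_s\to0$. By the preceding estimate and (4.1), there is a constant $M$ such that

$$\|\nabla q(p)-\nabla q(p^s)\|\le M\sqrt\eta\quad\text{on every } S^r\text{ of the block}. \tag{6.1}$$

Apply Fact 2 to $p^s$ and its nearest solution. By convexity of $q$, we obtain $u\in\pm U$ and $0<\theta\le\min\{d_s,\lambda(p^s,u)\}$ such that

$$\alpha\theta\ge\varepsilon_s/\kappa,\qquad\text{where }\alpha=-\langle\nabla q(p^s),u\rangle.$$

If $M\sqrt\eta\ge\alpha/2$, this gives $\varepsilon_s^2/d_s^2=O(\eta)$.

Suppose instead that $M\sqrt\eta<\alpha/2$. Call an iteration of the block *steep* if $|\langle\nabla q(p^s),w^r\rangle|\ge\alpha$. By (6.1), the slope of $q$ along a steep segment exceeds $\alpha/2$ in magnitude. By (4.1), the steep segments therefore have total length $O(\eta/\alpha)$.

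The first iteration $r$ of the block with $w^r=\pm u$ is steep, and it has $\sigma_r=\lambda(p^r,u)$. In the under-relaxed case, Fact 1 gives $\lambda(p^r,u)\ge(1-\bar\omega)^\Delta\theta$. Under the Sorted Rule, all earlier iterations of the sweep are steep, so Fact 1 gives $\lambda(p^r,u)\ge\theta-O(\eta/\alpha)$. In either case $\alpha\theta=O(\eta)$, so $\varepsilon_s=O(\eta)$.

Thus, for a constant $\nu>0$,

$$\varepsilon_s-\varepsilon_{s+\Delta}\ge\nu\min\{\varepsilon_s,\ \varepsilon_s^2/d_s^2\}. \tag{6.2}$$

It follows that $1/\varepsilon_{s+\Delta}-1/\varepsilon_s\ge\nu\min\{1/\varepsilon_s,1/d_s^2\}\to\infty$, which proves the first assertion. If $\varepsilon_s\ge\mu d_s^2$, then (6.2) gives the second. **Q.E.D.**

### 6.2. Linear Convergence of the Unmodified Method

Tseng left the convergence of $\{p^r\}$ open. Luo and Tseng [LuT92] proved linear convergence on a box when $h$ is twice continuously differentiable and $\nabla^2h(t^*)$ is positive definite. We follow their plan of combining a descent estimate with an error bound (see also [LuT93]). We apply it to a different merit function, in which the two parts of (4.3) are scaled separately.

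**Proposition 5.** Let Assumptions A and B hold. Suppose that, on a neighborhood of $t^*$, $h$ is strongly convex and $\nabla h$ is Lipschitz. Then every run that obeys the Almost Cyclic Rule and the Tie Rule converges R-linearly to a point of $P^*$. This includes Tseng's method, with any polyhedral set and any basis.

**Proof.** The run is successful by Proposition 2. We use $g$, $D$ and $\gamma$ from the proof of Proposition 1, where now $\bar t=t^*$. On a ball around $t^*$, the function $\sqrt{D(t)}$ lies between two positive multiples of $\|t-t^*\|$. It is Lipschitz there, since $\|\nabla D\|=O(\sqrt D)$. Define

$$\rho_r=\sqrt{D(Ep^r)},\qquad \ell_r=\langle g,p^r\rangle-\min_P\langle g,\cdot\rangle,\qquad \Phi_r=\rho_r+M\ell_r,$$

where $M$ is a large constant. By (4.3), $P^*$ consists of the minimizers of $\langle g,\cdot\rangle$ on $P$ that satisfy $Ep=t^*$. So Hoffman's bound gives $\mathrm{dist}(p^r,P^*)=O(\Phi_r)$.

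We first show that, for some $\nu>0$,

$$\Phi_r^2-\Phi_{r+1}^2\ge\nu\sigma_r^2. \tag{6.3}$$

A non-neutral iteration lowers $\ell_r$ by at least $\gamma\underline\omega\sigma_r$ and changes $\rho_r$ by $O(\sigma_r)$. For large $M$ it therefore has $\Phi_r-\Phi_{r+1}\ge\sigma_r$, which implies (6.3).

A neutral iteration leaves $\ell_r$ unchanged. If it moves, then $Ew^r\neq0$ by the Tie Rule. Since $\langle\nabla q(p^{r+1}),p^r-p^{r+1}\rangle\ge0$, strong convexity bounds $\rho_r^2-\rho_{r+1}^2=q(p^r)-q(p^{r+1})$ below by a positive multiple of $\sigma_r^2$. This again implies (6.3).

Next, put $\sigma=\sigma_s+\dots+\sigma_{s+\Delta-1}$. We show that

$$\Phi_s=O(\sigma). \tag{6.4}$$

Let $y$ be the solution nearest to $p^s$, and decompose $y-p^s$ as in (3.1). Call $v^j$ *long* if $\|v^j\|>\Gamma\sigma$. For a long $v^j$, put $u=v^j/\|v^j\|$ and choose $r\in\{s,\dots,s+\Delta-1\}$ with $w^r=\pm u$. Since $\|\hat p^r-p^s\|\le\sigma$, Fact 1 gives $\lambda(\hat p^r,u)>0$. Hence $\langle g,u\rangle\ge0$ by (4.6), and $\langle\nabla q(\hat p^r),u\rangle\ge0$ by the choice of $\hat p^r$. Therefore

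$$\langle g,v^j\rangle\ge0,\qquad-\langle\nabla q(p^s),v^j\rangle\le O(\sigma)\|v^j\|\qquad\text{for long }v^j. \tag{6.5}$$

Each of the $4b$ numbers $\langle g,v^j\rangle$ is thus at least $-O(\sigma)$, while their sum is $-4b\ell_s/\kappa\le0$. So $\ell_s=O(\sigma)$, and $|\langle g,v^j\rangle|=O(\sigma)$ for every $j$. Consequently each $v^j$ either has norm $O(\sigma)$, or is long and orthogonal to $g$.

In both cases $\langle g-\nabla q(p^s),v^j\rangle\le O(\sigma\Phi_s)$. In the first case this follows from $\|g-\nabla q(p^s)\|=O(\rho_s)$. In the second it follows from (6.5) and $\|v^j\|\le\|y-p^s\|=O(\Phi_s)$. By convexity of $D$,

$$\rho_s^2\le\langle g-\nabla q(p^s),y-p^s\rangle\le O(\sigma\Phi_s).$$

Also $\ell_s^2=O(\sigma\Phi_s)$. Hence $\Phi_s^2=O(\sigma\Phi_s)$, which is (6.4).

By (6.3), $\Phi_s^2-\Phi_{s+\Delta}^2\ge\nu\sigma^2/\Delta$. By (6.4), this is at least a fixed fraction of $\Phi_s^2$. So $\Phi_r\to0$ geometrically, and so does $\sigma_r\le\Phi_r/\sqrt\nu$. Thus $\{p^r\}$ converges R-linearly, and its limit lies in $P^*$. **Q.E.D.**

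## 7. When Strict Convexity Cannot Be Dropped

Bolte and Pauwels [BoP22] used convex interpolation to make the iterates of coordinate descent oscillate while the costs converge to the optimal value. We borrow the idea of fitting a cost to a prescribed path. With coupled constraints, the limiting value itself can be wrong. Our tools are Lemma 3 in Appendix B, which prescribes a convex cost on parallel slices of $P$, and Lemma 4 in Appendix C, which steers line searches within one slice.

**Example.** On the simplex in $\Re^4$, use exact searches in the cyclic order

$$(1,2),\ (1,4),\ (2,3),\ (2,4),\ (3,1),\ (3,4).$$

Put $g=(1,1,1,0)$, $z_k=\frac12+2^{-k-1}$ and $i_k=1+(k\bmod3)$, and define

$$x^k=z_ke^{i_k}+(1-z_k)e^4,\qquad y^k=(z_k-z_{k+1})e^{i_k}+z_{k+1}e^{i_{k+1}}+(1-z_k)e^4.$$

Apply Lemma 3 with $\mu_k(p)=\|p-y^k\|^2$ and $\varepsilon=1/2$. For the resulting $C^\infty$ convex cost, step $(i_k,i_{k+1})$ leads from $x^k$ to $y^k$, and step $(i_k,4)$ leads from $y^k$ to $x^{k+1}$. Every line minimizer in the run is unique. The costs tend to $1/2$, whereas $q(e^4)=0$.

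With almost cyclic orders, such a failure occurs for every dependent basis of every polytope.

**Proposition 6.** Let $P$ be bounded, and let $\omega_r=1$ for all $r$. The following are equivalent.

(a) $U$ is linearly independent.

(b) For every cost satisfying Assumption A, every run that uses each basis vector infinitely often is successful.

(c) For every $C^\infty$ convex cost $q:\Re^n\to\Re$, every almost cyclic run whose line minimizers are all unique is successful.

**Proof.** Proposition 2 shows that (a) implies (b). Taking $h=q$, $E=I$ and $c=0$ shows that (b) implies (c). We assume that $U$ is dependent and construct a counterexample to (c).

By working in the affine hull, we may assume that $P$ has interior points and that each $\pi_i$ defines a facet. Then $U$ spans $\Re^n$ and $n\ge2$. Call $g\neq0$ *special* if $N(g)$ spans the hyperplane $g^\perp$. Write $P(z)=\{p\in P\mid\langle g,p\rangle=z\}$. Call $z$ *regular* if $P(z)$ is nonempty and contains no vertex of $P$.

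*Step 1. There are a special $g$ and a regular $\bar z$ such that, for each descending $u$, some facet meeting $P(\bar z)$ has $\langle a^i,u\rangle<0$.*

Suppose not. Fix a special $g$ and a regular $z$. Applying the supposition to $g$ and to $-g$ gives vectors $v,v'$ with $\langle g,v\rangle=1=-\langle g,v'\rangle$, and with $\langle a^i,v\rangle\ge0$ and $\langle a^i,v'\rangle\ge0$ for all facets that meet $P(z)$.

The inequalities of these facets define the bounded set $P(z)$ within its hyperplane. Hence $v+v'=0$, and $v_z:=v$ is parallel to all these facets. It follows that $P\subset P(z)+\Re v_z$. For two regular levels we obtain

$$P(z')\subset P(z)+(z'-z)v_z\subset P(z')+(z'-z)(v_z-v_{z'}).$$

By boundedness, $v_z$ is independent of $z$. Call it $v(g)$.

A facet whose normal is not parallel to $g$ meets some regular slice, so it is parallel to $v(g)$. Since $P$ is bounded, not all facets are parallel to $v(g)$. Thus every special vector is normal to some facet. For nonparallel special vectors $g$ and $g'$, we conclude that $\langle g',v(g)\rangle=0$, while $\langle g,v(g)\rangle=1$. So pairwise nonparallel special vectors are linearly independent, and $U$ spans at most $n$ hyperplanes.

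Now take independent $u^1,\dots,u^n\in U$ and another vector $u^0=\sum_i\alpha_iu^i$ of $U$. After renumbering, $\alpha_1\alpha_2\ne0$. The span of $u^0,u^3,\dots,u^n$ differs from the $n$ hyperplanes spanned by subsets of $\{u^1,\dots,u^n\}$. This is a contradiction.

*Step 2. The path.*

For each descending $u$, fix a facet $F_u$ as in Step 1. Since $\bar z$ is regular, $F_u$ has vertices on both sides of $P(\bar z)$. So there is a point $\xi(u)\in P(\bar z)$ in the relative interior of $F_u$, and a vector $\tau(u)$ parallel to $F_u$ with $\langle g,\tau(u)\rangle=1$.

List the descending vectors periodically as $u_0,u_1,\dots$. For small $\delta>0$, put

$$z_k=\bar z+\delta2^{-k},\qquad x^k=\xi(u_k)+\delta2^{-k}\tau(u_k),\qquad y^k=x^{k+1}-\frac{z_k-z_{k+1}}{|\langle g,u_{k+1}\rangle|}\,u_{k+1}.$$

Near $\xi(u)$ only the constraint of $F_u$ matters, and $-u$ points inward from that facet. So, for small $\delta$ and all $k$, we have $x^k\in F_{u_k}$ and $x^k,y^k\in P(z_k)$. The longest feasible step from $y^k$ along $u_{k+1}$ ends at $x^{k+1}$.

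We claim that $x^k$ can be joined to $y^k$ within $P(z_k)$ by a bounded number of segments parallel to neutral vectors. The neutral vectors span $g^\perp$, which is not parallel to $F_u$. So some multiple $\chi(u)$ of a neutral vector puts $\xi(u)+\chi(u)$ in the interior of $P$. Choose $\rho>0$ such that the $2\rho$-neighborhood of the convex hull of these finitely many points lies in $P$.

For small $\delta$, the points $x^k+\chi(u_k)$ and $y^k+\chi(u_{k+1})$ are within $\rho$ of that hull. Their difference is bounded and lies in the span of $N(g)$. Hence a staircase with a bounded number of neutral segments joins them and stays within $\rho$ of the straight segment between them. Adding the two end segments proves the claim.

*Step 3. The cost.*

Lemma 4 gives, for each $k$, a strictly convex $\mu_k$ with minimizer $y^k$, for which a bounded number of exact neutral searches lead from $x^k$ to $y^k$ within $P(z_k)$. Apply Lemma 3 to these functions, with $\varepsilon$ smaller than $|\langle g,u\rangle|$ for every descending $u$. The resulting cost $q$ decreases strictly along each descending vector throughout $P$.

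Stage $k$ of the run makes the searches from $x^k$ to $y^k$. It then uses each neutral vector once, which produces no move. Finally it uses $u_{k+1}$, which leads to $x^{k+1}$. The stages have bounded length, so the order is almost cyclic, and all line minimizers are unique. But $q(x^k)\to\bar z>\min_P\langle g,\cdot\rangle\ge q^*$. **Q.E.D.**

## Appendix A.

The first lemma shows that Tseng's boundary condition implies Assumption A(b).

**Lemma 1.** Let $h$ be closed and convex, with $C_h\ne\emptyset$ and $m\ge2$. Suppose that $(h(t^k)-h(t))/\|t^k-t\|\to-\infty$ whenever points $t^k\in C_h$ tend to a boundary point $t$ of $C_h$. Then $\mathrm{dom}(h)$ is open.

**Proof.** Suppose $h(t)<\infty$ at a boundary point $t$. There is an open ball $V$ around $t$ such that $h(t')\le h(t)-\|t'-t\|$ on $V\cap C_h$. Since $h$ is closed, this inequality also holds at the boundary points in $V$. So $h$ is finite at those points, and $t$ is a strict local maximizer of $h$ on the boundary. The same argument now applies to each boundary point in $V$.

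Strict local maximizers are countable, since each is the unique maximizer in some ball with rational center and radius. But the boundary of $C_h$ disconnects $V$, and a countable set cannot disconnect a ball when $m\ge2$. **Q.E.D.**

**Lemma 2.** Under Assumption A, the following hold.

(a) Each set $\{Ep\mid p\in P,\ q(p)\le\zeta\}$ is a compact convex subset of $\mathrm{dom}(h)$, and $P^*\ne\emptyset$.

(b) If $p^r\in P$, $q(p^r)\to q^*$ and $Ep^r\to t\in C_h$, then $t\in EP^*$ and $\mathrm{dist}(p^r,P^*)\to0$.

(c) For every run, all limit points of $\{Ep^r\}$ lie in $C_h$.

**Proof.** The function $\varphi(t)=\inf\{\langle c,p\rangle\mid p\in P,\ Ep=t\}$ is polyhedral, and the infimum is attained when finite [Roc70, Corollary 19.3.1]. It is finite on $E(P\cap C_q)$ because $q^*>-\infty$, so it is closed and proper. The sets in (a) are the level sets of the closed convex function $h+\varphi$, and they are bounded. This proves (a).

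In (b), $t$ minimizes $h+\varphi$ by closedness. So $\{p\in P\mid Ep=t,\ \langle c,p\rangle=q^*-h(t)\}$ is a nonempty subset of $P^*$. Since $h$ is continuous at $t$, the violations of these constraints at $p^r$ tend to zero. Hoffman's bound proves (b).

Part (c) follows from (a) if $\mathrm{dom}(h)$ is open. Let $m=1$, and let $M$ bound $|\langle c,u\rangle|/|Eu|$ over the $u\in U$ with $Eu\ne0$. The cost is nonincreasing along $S^r$. Hence an iteration that raises $t^r=Ep^r$ has $h'(t^r)\le h'(t^{r+1})\le M$, and one that lowers it has $h'(t^r)\ge h'(t^{r+1})\ge-M$. So $\{h'(t^r)\}$ is bounded, and essential smoothness gives (c). **Q.E.D.**

## Appendix B.

A nearly linear convex function can be given arbitrary convex shapes on parallel slices.

**Lemma 3.** Let $P$ be compact, $g\in\Re^n$ and $\varepsilon>0$. Let $z_k$ decrease strictly to $\bar z\in\Re$, and let $\mu_k$ be nonnegative $C^\infty$ convex functions on $\Re^n$. There is a $C^\infty$ convex function $q$ on $\Re^n$ such that, on $P$:

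(a) $\|\nabla q-g\|\le\varepsilon$;

(b) $q(p)=\langle g,p\rangle$ where $\langle g,p\rangle\le\bar z$;

(c) where $\langle g,p\rangle=z_k$, $q$ equals a constant plus a positive multiple of $\mu_k$.

**Proof.** Let $\phi$ be a $C^\infty$ convex function on $\Re$ with $\phi(0)>0$ and $\phi(s)=\max\{s,0\}$ for $|s|\ge1$. The function $\phi(s)-s\phi'(s)$ vanishes for $|s|\ge1$ and has derivative $-s\phi''(s)$, so it is nonnegative. Hence the convex function $(s,\nu)\mapsto\nu\phi(s/\nu)$, $\nu>0$, is nondecreasing in $\nu$.

Put $\nu_k=\delta_k(1+\mu_k)$, with $\delta_k>0$ so small that $\nu_k\le\min_{j\ne k}|z_j-z_k|$ on $P$. Then

$$\psi_k(p)=\nu_k(p)\,\phi\!\left(\frac{\langle g,p\rangle-z_k}{\nu_k(p)}\right)$$

is convex and $C^\infty$. Where $\langle g,p\rangle=z_k$, it equals $\phi(0)\nu_k(p)$. At points of $P$ where $\langle g,p\rangle$ equals some other $z_j$ or is at most $\bar z$, it equals $\max\{\langle g,p\rangle-z_k,0\}$.

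Take $q=\langle g,\cdot\rangle+\sum_k\varepsilon_k\psi_k$. Choose the $\varepsilon_k>0$ so small that the series and all its derivatives converge uniformly on bounded sets, and that (a) holds. Parts (b) and (c) follow. **Q.E.D.**

## Appendix C.

A polygonal path with the fewest segments can be traced by exact line searches.

**Lemma 4.** Let $Q\subset\Re^n$ be convex, and let $N$ be a set of nonzero vectors. Among the polygonal paths in $Q$ from $x$ to $y$ whose segments are parallel to vectors of $N$, let $x=x^0,\dots,x^l=y$ have the fewest segments. Then there is a nonnegative, strictly convex $C^\infty$ function $\mu$ on $\Re^n$, with minimizer $y$, such that each $x^j$, $j\ge1$, minimizes $\mu$ on the line through $x^{j-1}$ and $x^j$.

**Proof.** If $l=0$, take $\mu(p)=\|p-y\|^2$. Otherwise put $d^j=x^j-x^{j-1}$, and fix $1\le j<l$.

Each of $x^{j+1},\dots,x^l$ can be joined to $y$ within $Q$ by successive, possibly null, moves along $d^{j+2},\dots,d^l$. By averaging these paths, so can every point of their convex hull. If that hull met the line through $x^{j-1}$ and $x^j$, we would obtain a path from $x$ to $y$ with at most $l-1$ segments. So the hull and the line are disjoint. Separation gives a vector $s^j$ with

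$$\langle s^j,d^j\rangle=0,\qquad\langle s^j,x^i-x^j\rangle<0\quad\text{for all }i>j.$$

Put $f_l(p)=\|p-y\|^2$. For $j=l-1,\dots,1$ in turn, put

$$f_j(p)=\|p-x^j\|^2+M_j\langle s^j,p-x^j\rangle+\zeta_j.$$

Here we first choose $\zeta_j>f_i(x^j)$ for all $i>j$. We then choose $M_j$ so large that $f_j(x^i)<f_i(x^i)$ for all $i>j$.

The function $\max_jf_j$ is nonnegative and strongly convex, and it equals $f_j$ near $x^j$. Let $\mu$ be its convolution with an even $C^\infty$ probability density of sufficiently small support. Near $x^j$, $\mu$ differs from $f_j$ by a constant. Hence $\nabla\mu(y)=0$, and $\nabla\mu(x^j)=M_js^j$ is orthogonal to $d^j$ for $j<l$. **Q.E.D.**
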